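# Facets of a mixed-integer multicommodity flow problem with degree constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of choosing a $p$-regular digraph on $n$ nodes and routing given demands in it so as to minimize the maximum load. For $p=2$, Bienstock and Günlük gave sufficient conditions for a basic cut inequality to define a facet. We give necessary and sufficient conditions for all $p\ge 2$ and $n\ge p+2$, assuming that the flow bounds of each commodity exceed its total demand. Under the same assumptions we determine which dicut inequalities are facets, for every cut whose source side has more than $p$ nodes and whose other side does not have exactly $p$ nodes. We also show that, contrary to what was expected, a facet for one commodity need not be a facet of the full problem. Counterexamples exist for $p=2$ and every $n\ge 20$.

*Keywords:* Mixed-integer programming; Multicommodity flows; Facets

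## 1. Introduction

### 1.1. Problem definition

Let $V=\{1,\dots,n\}$ and let $E$ be the set of ordered pairs of distinct nodes, called edges. We are given an integer $p$ and demands $t_{ij}\ge0$ for $(i,j)\in E$. The task is to

(1) choose a simple digraph on $V$ that is *of degree* $p$, meaning that all indegrees and outdegrees equal $p$, and

(2) route all demands in this digraph,

keeping the largest total flow on an edge as small as possible. The problem comes from the design of lightwave networks, and its polyhedral study was begun by Bienstock and Günlük [1].

### 1.2. Mixed-integer programming formulation

Commodity $k$ consists of the demands with source $k$. Write $t^k(S)=\sum_{i\in S}t_{ki}$, with $t_{kk}=0$. The net demands are $s^k_i=t_{ki}$ for $i\ne k$ and $s^k_k=-t^k(V)$. The formulation of [1] minimizes $z$ subject to $x\in\{0,1\}^E$ and

$$\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=p\quad\text{for all } i,\tag{1}$$

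$$\sum_{j\ne i}f_{kji}-\sum_{j\ne i}f_{kij}=s^k_i\quad\text{for all } i,k,\tag{2}$$

$$0\le f_{kij}\le M^k_{ij}x_{ij}\quad\text{for all } k \text{ and } (i,j)\in E,\tag{3}$$

$$\sum_k f_{kij}\le z\quad\text{for all }(i,j)\in E.\tag{4}$$

We write ICONG($p$) for the convex hull of the solutions, and $G[x]$ for the digraph with incidence vector $x$. We write $P^k$ for the convex hull of the points $(x,f_k)$, with $x$ binary, that satisfy (1)–(3) for commodity $k$ alone and have $G[x]$ strong (strongly connected). For a vector $a$ and an edge set $X$, we put $a(X)=\sum_{e\in X}a_e$.

**Throughout, $p\ge2$, $n\ge p+2$ and $M^k_{ij}>t^k(V)$ for all $k,i,j$.**

The proof in [1] also uses flows larger than the total demand. We allow $M^k_{ij}=\infty$, as in the definition of $P^k$ in [1]. The upper bound in (3) then only says that absent edges carry no flow. A facet is a face of codimension one of the convex hull, and no closure is taken.

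### 1.3. Which inequalities are facets?

Partition $V\setminus k$ into a nonempty set $S$ and a set $T$. Theorem 2.2 of [1] states that

$$\sum_{i\in T,\,j\in S}f_{kij}\ \ge\ \Big(1-\sum_{j\in S}x_{kj}\Big)\,t^k(S)\tag{5}$$

is a facet of ICONG(2) if $2\le|S|\le n-3$, $t^k(S)>0$ and $t^k(T)>0$. The proof starts from the corresponding statement for $P^k$, for which it refers to the thesis [3], and adds the other commodities one at a time. Note (2) after that proof asks when a facet of $P^k$ is a facet of ICONG(2), and expresses the expectation that it always is.

Inequality (5) is one of the dicut inequalities for fixed-charge flows; see Van Roy and Wolsey [9], Rardin and Wolsey [8], and Ortega and Wolsey [6]. The passage of facets from a subproblem to a full problem has been studied by Raack et al. [7] for cuts in capacitated network design, and by Karagoz, Mildebrath and Schaefer [4] for scenarios of stochastic programs. We are not aware of a later extension of the theorem of [1], or of an answer to its question.

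In Section 2 we show that (5) is a facet of ICONG($p$) exactly when $t^k(S)>0$ and $|S|\le n-p-1$. This follows from a theorem on general dicut inequalities. When both sides of the cut have more than $p$ nodes and $t^k(S)>0$, that theorem gives $2^{|S|(n-|S|)}-1$ facets, of which (5) is one. In Section 3 we answer the question of [1] in the negative.

## 2. Dicut inequalities

### 2.1. The facet theorems

Let $R=V\setminus S=T\cup k$. We call the edges in $R\times S$ *cut edges* and those in $S\times R$ *return edges*. For every partition of the cut edges into sets $C$ and $D$, the *dicut inequality*

$$f_k(C)+t^k(S)\,x(D)\ \ge\ t^k(S)\tag{6}$$

is valid: if $x(D)=0$, then all the demand of $S$ passes through $C$. Inequality (5) is the case $D=\{k\}\times S$.

**Theorem 2.1.** *Inequality (5) is a facet of* ICONG($p$) *if and only if $t^k(S)>0$ and $|S|\le n-p-1$.*

**Theorem 2.2.** *Let $t^k(S)>0$ and $|S|\le n-p-1$. If $|S|\ne p$, then (6) is a facet of* ICONG($p$) *if and only if*

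(i) *$D\neq\emptyset$, and*

(ii) *every node of $S$ is the head of at least $p+1-|S|$ edges of $C$.*

*If $|S|=p$, these conditions are necessary. They are sufficient provided one can pick an edge of $C$ into each node of $S$ so that the tails lie in $T$ and are not all equal.*

### 2.2. From one commodity to all commodities

A vector $w$ is a *potential* on a digraph $G$ if there is a $\pi$ with $w_{ij}=\pi_j-\pi_i$ on all edges of $G$. For strong $G$, this means that $w$ sums to zero on every directed cycle. The left-hand sides of linear combinations of (2), for one commodity, are exactly the potentials on $E$. To *normalize* an equation is to add multiples of (1) and (2) to it.

We use two elementary facts repeatedly. A connected digraph of degree $p$ is strong. If a commodity is routed on an arborescence, a small flow can be added along any directed cycle of the digraph, because $M^k_{ij}>t^k(V)$.

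Let $U$ be a cyclically ordered set of at least $p+1$ nodes. Let $Z_U$ be the digraph with edges $(i,i+d)$, $1\le d\le p$. We call $d$ the *step* of the edge. Edges of step 1 are *rim edges*.

**Lemma 2.3.** (a) *$Z_U$ remains strong when a rim edge, or two consecutive rim edges, are deleted.*

(b) *If $b_{hi}+b_{ij}=b_{hj}$ for all distinct $h,i,j\in U$, then $b$ is a potential on the complete digraph on $U$. This holds if $b$ is a potential on $Z_U-e$ for every cyclic order and every rim edge $e$.*

(c) *Suppose that $a(Z_U-(i,j))+g_i+g'_j$ has the same value for every cyclic order and every rim edge $(i,j)$. Then $a_{ij}-g_i-g'_j$ is constant on the edges inside $U$.*

*Proof.* (a) After deleting $(0,1)$ and $(1,2)$, we still have the cycle $0,2,3,\dots,0$ and the edges $(-1,1)$ and $(1,3)$.

(b) Interchanging $i$ and $j$ gives $b_{ij}=-b_{ji}$. Now fix $h$ and take $\pi_h=0$ and $\pi_j=b_{hj}$. For the second statement, note that $Z_U-(0,1)$ contains $(1,2)$, $(2,3)$ and $(1,3)$.

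(c) If $|U|=3$, then $Z_U$ is complete for both orders and the claim is immediate. Otherwise, the expression is constant on the rim edges of each order, so it agrees on $(h,i)$ and $(i,j)$ whenever $h,i,j$ are distinct. Using a fourth node, it agrees on any two edges with a common head or a common tail. Hence it is constant. □

**Lemma 2.4.** *The affine hulls of $P^k$ and* ICONG($p$) *are given by their equations (1) and (2).*

*Proof.* Take an equation satisfied by all solutions with $G[x]$ strong. It does not involve $z$. The coefficients of each commodity form a potential on every $Z_V$, hence on $E$, and we normalize them to zero. What remains is an equation $ax=a_0$.

In $Z_V$, replace $(0,1)$ and $(2,p+1)$ by $(0,p+1)$ and $(2,1)$. The result is simple, connected and of degree $p$. As the order is arbitrary, $a_{ij}-a_{ih}$ does not depend on $i\notin\{j,h\}$. Fix $h$, and use the outdegree equations to make $a_{ih}=0$ for all $i$. The indegree equations then let us make $a_{ij}=0$ for all $i\ne h$. Now $a_{hj}$ does not depend on $j$, and it too can be made zero. □

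Given a face of $P^k$, call $G[x]$ *tight* if the face contains a point $(x,f_k)$ with $x$ binary. A family of digraphs is *spanning* if every vector that is a potential on each member is a potential on $E$. The *demand graph* is the undirected graph that joins $i$ and $j$ when $t_{ij}+t_{ji}>0$.

Part (a) of the next lemma isolates the idea, used in Lemmas 2.4 and 2.5 of [1], of pushing the other commodities around cycles.

**Lemma 2.5.** *Let an inequality in $(x,f_k)$ be valid for* ICONG($p$) *and define a facet $F$ of $P^k$.*

(a) *If the tight digraphs are spanning, it defines a facet of* ICONG($p$).

(b) *If the demand graph is connected, the converse holds.*

*Proof.* (a) Every point of $P^k$ extends to a point of ICONG($p$), so the inequality defines a proper face. An equation of this face does not involve $z$. For $h\ne k$, the coefficients of $f_h$ form a potential on every tight digraph, hence on $E$, and can be normalized to zero. What remains is an equation of $F$.

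(b) All feasible digraphs are now connected, hence strong. Suppose that $w$ is a potential on every tight digraph but not on $E$. The $n$ vectors $s^h$ have coordinate sum zero, so $\sum_h\lambda_hs^h=0$ for some $\lambda\ne0$. In any solution, $\sum_h\lambda_hf_h$ is then a signed circulation on $G[x]$. Therefore

$$\sum_h\lambda_h\,wf_h=0\tag{7}$$

on the face of ICONG($p$). If $\lambda_h\ne0$ for some $h\ne k$, then (7) is independent of (1), (2) and the inequality, so the face is not a facet.

Otherwise $s^k=0$ and $F=\{(x,f_k)\in P^k: wf_k=0\}$. Taking $f_k=0$ shows that every $Z_V$ is tight. By Lemma 2.3(b), this contradicts the choice of $w$. □

### 2.3. The face of $P^k$

In this subsection we assume the sufficient conditions of Theorem 2.2. We write $t=t^k(S)$ and $f=f_k$.

Call a strong digraph $G$ of degree $p$ *good*, with *entry* $e$, if

- $k$ reaches every node of $R$ within $R$,
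- $e$ is a cut edge of $G$ whose head reaches every node of $S$ within $S$, and
- all other cut edges of $G$ belong to $C$.

We can then *route through* $e$, that is, along an arborescence whose only edge between $R$ and $S$ is $e$. The resulting point satisfies (6) with equality, whether $e\in C$ or $e\in D$. It still does so after a small flow is added along a directed cycle avoiding $C$.

We shall establish three properties.

(P1) A vector that sums to zero on every directed cycle avoiding $C$, in every good digraph, is a potential on $E\setminus C$.

(P2) Every equation $ax+bf=a_0$ of the face of $P^k$ defined by (6) normalizes to a multiple of (6), written as an equation.

(P3) Every edge of $C$ is the only cut edge on some directed cycle of a good digraph.

The vector $b$ in (P2) satisfies the hypothesis of (P1). So, once (P1) is known, we may assume in (P2) that $b=0$ outside $C$.

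**Lemma 2.6.** *If $|S|>p$, then* (P1)–(P3) *hold.*

*Proof.* Call two edges disjoint if they have no common end. Since $|R|,|S|\ge3$, for any two edges between $R$ and $S$ there are a cut edge and a return edge disjoint from both. We use two types of digraphs.

*Type 1.* Let $e=(i,j)$ be a cut edge and $e'=(j',i')$ a return edge disjoint from it. Choose cyclic orders in which $(i,i')$ and $(j',j)$ are rim edges. In $Z_R\cup Z_S$, replace these two edges by $e$ and $e'$.

*Type 2.* Let $e=(i,j)$ and $\bar e=(\bar\imath,\bar\jmath)$ be disjoint cut edges, and let $e'=(j',i')$ be a return edge disjoint from $\bar e$. There is a path of two edges in $R$ with tails $i,\bar\imath$ and with $i'$ among its heads. Indeed, take $i,\bar\imath,i'$ if $i'\ne i$, and otherwise take $\bar\imath,i$ followed by a third node. Similarly, there is a path of two edges in $S$ with heads $j,\bar\jmath$ and with $j'$ among its tails. Place these paths on the rims of $Z_R$ and $Z_S$ and delete them. Restore the degrees with $e$, $\bar e$, $e'$ and one more return edge.

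By Lemma 2.3(a), both sides remain strong. Type 1 digraphs are good, which proves (P3). Type 2 digraphs are good with entry $e$ when $\bar e\in C$.

Let $b$ be as in (P1). By Lemma 2.3(b), we may subtract a potential so that $b=0$ inside $R$ and inside $S$. Let $e\in D$, let $e'$ be any return edge, and choose a cut edge $\bar e$ disjoint from both. If $\bar e\in C$, a Type 2 digraph gives $b_e+b_{e'}=0$. If $\bar e\in D$, a Type 1 digraph gives $b_{\bar e}+b_{e'}=0$, and a return edge disjoint from $e$ and $\bar e$ shows that $b_e=b_{\bar e}$. Thus $b$ is constant on $D$ and has the opposite value on all return edges. This proves (P1).

For (P2), put $\hat a_e=a_e+tb_e$ on cut edges. Type 1 digraphs give

$$a(Z_R-(i,i'))+a(Z_S-(j',j))+\hat a_{ij}+a_{j'i'}=a_0 .$$

By Lemma 2.3(c), we can normalize so that $a=0$ inside $R$ and inside $S$. Then $\hat a_e+a_{e'}=a_0$ for all disjoint cut and return edges $e,e'$, so $a$ is constant on return edges. Since (1) implies $x(R\times S)=x(S\times R)$, we can make this constant zero. Hence $\hat a_e=a_0$ for all cut edges.

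For $\bar e\in C$, a Type 2 digraph routed through $e$ gives $\hat a_e+a_{\bar e}=a_0$. So $a_{\bar e}=0$ and $b_{\bar e}=a_0/t$. The equation is $a_0/t$ times (6). □

**Lemma 2.7.** *If $|S|\le p$, then* (P1)–(P3) *hold.*

*Proof.* Put $\sigma=|S|$, $q=p+1-\sigma$ and $r=\min\{\sigma,p-1\}$. Then

$$q<|R|,\qquad 2\le\sigma q<r|R|.$$

A *selection* is a set $X$ of cut edges with exactly $q$ edges into each node of $S$. Let $d_X(i)$ be the number of its edges with tail $i$. Call $X$ *light* if $d_X(i)\le r$ for all $i$. If $\sigma<p$, all selections are light. If $\sigma=p$, the only exceptions are the sets $\{l\}\times S$.

By hypothesis there is a light selection $X_0\subseteq C$, with tails in $T$ if $\sigma=p$. An *exchange* replaces one edge of $X_0$ by a cut edge outside $X_0$ with the same head. The result is light, or is $\{l\}\times S$ with $l\in T$.

*Construction.* Take a light selection $X$ and any cyclic order of $R$. At each $i\in R$, delete from $Z_R$ any $d_X(i)$ outgoing edges with steps in $\{2,\dots,r+1\}$. Add $X$ and all edges inside $S$. List the heads of the deleted edges, with equal heads adjacent, and deal them cyclically to the nodes of $S$. Join each node of $S$ to the heads it receives. No head occurs more than $r\le\sigma$ times, so the digraph is simple, and it is of degree $p$.

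If $\sigma=p$ and $X=\{l\}\times S$ with $l\in T$, do the same after deleting all $p$ edges leaving $l$. Node $k$ still reaches all of $R$, by rim edges and the edge $(l-1,l+1)$.

In both cases, any cut edge and any return edge of the digraph lie on a directed cycle with no other edges between $R$ and $S$. The digraph is good if $|X\cap D|\le1$. In particular, (P3) holds.

*Claim.* Let $l,i,h',h$ be consecutive in a cyclic order of $R$ (with $h=l$ if $|R|=3$), and let $j\in S$. The construction yields a good digraph that contains all rim edges, $(l,h')$ and $(j,h)$, but neither $(i,h)$ nor $(j,h')$.

To prove this, we first obtain, by at most one exchange, a light $X$ with $d_X(i)\ge1$ and $d_X(l)<r$.

- If $d_{X_0}(i)=0$, move the tail of one edge to $i$, choosing an edge out of $l$ if there is one.
- If $d_{X_0}(i)\ge1$ and $d_{X_0}(l)=r$, choose $l'$ with $d_{X_0}(l')<r$. Some node of $S$ is joined in $X_0$ from $l$ but not from $l'$. Move the tail of that edge to $l'$.
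- Otherwise take $X=X_0$.

In the construction, delete $(i,h)$ and keep $(l,h')$. Then $h'$ occurs at most $\sigma-1$ times in the list. Put its copies directly after those of $h$, and deal so that $j$ receives the last copy of $h$. This proves the Claim.

*Proof of* (P1). The digraphs of the Claim are strong within $R$ and contain $(l,i)$, $(i,h')$ and $(l,h')$. They are also complete on $S$. By Lemma 2.3(b), we may assume that $b=0$ inside $R$ and inside $S$.

Suppose that the construction applies to $X$ and that $X\cap D=\{e\}$. If $X$ has a tail $i\ne h$, we can put $h$ two steps after $i$, delete $(i,h)$, and deal $h$ to any node of $S$. Hence

$$b_e+b_{jh}=0\quad\text{for all } j\in S,\ h\in R,\ \text{unless $h$ is the only tail of } X.\tag{8}$$

Using exchanges, we obtain this relation for every $e\in D$ and every $h$ other than the tail of $e$. Since $|R|\ge3$, it follows that $b$ is constant on $D$.

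If $D$ has two distinct tails, every return edge is covered by (8). If $D$ has a single tail $l$, form $X$ from one edge of $D$ and edges with tails other than $l$. This selection is light and has at least two tails, so again (8) covers every return edge. This proves (P1).

*Proof of* (P2). Let $X\subseteq C$ be $X_0$ or the result of an exchange. We can route through any edge of $X$, so $b$ is constant on $X$. As $|X_0|\ge2$, it is constant on $C$. Subtracting a multiple of (6), we may assume that $b=0$. Then $a(G)=a_0$ for all good $G$.

In a digraph of the Claim, replace $(i,h')$ and $(j,h)$ by $(i,h)$ and $(j,h')$. The side $R$ stays strong, since it contains a cycle through $R\setminus h'$ together with $(l,h')$ and $(h',h)$. Therefore

$$a_{ih}-a_{jh}=a_{ih'}-a_{jh'}\quad\text{for all distinct } i,h,h'\in R \text{ and all } j\in S.$$

Fix $j_0\in S$, and use the indegree equations of $R$ to make $a_{j_0h}=0$ for $h\in R$. Then $a_{ih}$ is independent of $h\in R$, first for $i\in R$ and consequently for $i\in S$. By the outdegree equations, we can make $a$ vanish on all edges with head in $R$.

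Comparing $X_0$ with its exchanges now shows that $a$ is constant on the cut edges into each node of $S$. By the indegree equations of $S$, we make these constants zero. So $a$ is supported inside $S$, and its entries sum to $a_0$.

Finally, let $(j',j)$ be an edge inside $S$. Choose a cut edge $(l,j)\notin X_0$ with $d_{X_0}(l)<r$. If $\sigma<p$, any $(l,j)\notin X_0$ will do. If $\sigma=p$, some $l$ has $d_{X_0}(l)=0$. Apply the construction to $X_0+(l,j)$, dealing the one extra head to $j'$ and omitting $(j',j)$. The result is good with entry $(l,j)$, so $a_{j'j}=0$. Thus $a=0$ and $a_0=0$. □

### 2.4. Proofs of the theorems

*Proof of Theorem 2.2.* We first prove sufficiency. The face of $P^k$ is proper. If $C\ne\emptyset$, this is seen by adding flow along a cycle given by (P3). If $C=\emptyset$, then $|S|>p$ and a Type 2 digraph is not tight. By (P2) and Lemma 2.4, the face is a facet of $P^k$.

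Let $w$ be a potential on all tight digraphs. By (P1), after subtracting a potential on $E$, it vanishes outside $C$. By (P3) it then vanishes on $C$. So the tight digraphs are spanning, and Lemma 2.5(a) applies.

For necessity, note that no nonzero vector supported on at most two edges is a potential on $E$. By Lemma 2.4, a face on which two flow variables of commodity $k$ vanish is therefore not a facet. If $D=\emptyset$, equality in (6) forces zero flow on all return edges. So (i) is necessary.

Now suppose that (i) holds and (ii) fails. Then $|S|\le p$, and $x(D)\ge1$ in every solution. Equality in (6) forces $x(D)=1$ and $f_k(C)=0$. If $C=\emptyset$, then $x(D)\ge|S|(p+1-|S|)\ge2$, and the face is empty.

If $C\neq\emptyset$, it suffices to show that $x(D)=1$ is not a consequence of (1). If it were, the incidence vector of $D$ would have the form $g_i+g'_j$. It vanishes on edges with head in $R$, and $|R|\ge3$, so $g$ would be constant. Then $D$ would contain all edges into some node of $S$. This forces $|S|=1$ and $C=\emptyset$, a contradiction. □

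*Proof of Theorem 2.1.* The condition $|S|\le n-p-1$ says that $|T|\ge p$. Since $C=T\times S$, sufficiency follows from Theorem 2.2, including the case $|S|=p$.

If $t^k(S)=0$, then (5) is either $0\ge0$ or a sum of at least two nonnegativity constraints. If $t^k(S)>0$ and $|T|<p$, then $\sum_{j\in S}x_{kj}\ge p-|T|\ge1$. Equality in (5) then requires $|T|=p-1$, $x_{ki}=1$ for all $i\in T$, and $f_k(T\times S)=0$. In neither case is the face a facet. □

**Notes**

(1) For $p=2$, Theorem 2.1 removes the hypotheses $|S|\ge2$ and $t^k(T)>0$ of [1], and shows that the other two are necessary. The strict bound on $M^k_{ij}$ is relevant here. If all $M^k_{ij}=t^k(V)$ and $t^k(T)=0$, then (5) already follows from (2) and (3).

(2) Some extra hypothesis is needed in Theorem 2.2 when $|S|=p$. Take $C=\{k\}\times S$ and $t^k(T)>0$. If $x(D)=0$, then all edges out of $k$ enter $S$, and $f_k(C)>t^k(S)$. So the face satisfies $x(D)=1$ and $f_k(C)=0$, and it is not a facet.

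## 3. A facet that does not lift

### 3.1. The inequality

Let $p=2$ and $n\ge20$. Partition $V$ into two single nodes $u,v$ and six *blocks* $A_1,A_2,A_3,B_1,B_2,B_3$, each with at least three nodes. Regard these eight parts as the vertices of an undirected graph $\Theta$, consisting of the three paths $u\,A_i\,B_i\,v$. Let

$$L=(B_1\times A_2)\cup(B_2\times A_1).$$

Define $\alpha_{ij}$ as the distance in $\Theta$ between the parts containing $i$ and $j$, with these exceptions:

$$\alpha_{uv}=\alpha_{vu}=-1,\qquad \alpha_e=2\ \text{ for } e\in L .$$

Commodity $u$ has demand 1 at $v$, demand 1 at one node of $A_3$, and no other demands. Write $f=f_u$.

**Theorem 3.1.** *The inequality*

$$\alpha x+\tfrac12\big(f_{uv}+f(L)\big)\ \ge\ 8\tag{9}$$

*defines a facet of $P^u$. For every choice of the other commodities that makes the demand graph connected, it is valid for* ICONG(2) *but does not define a facet of* ICONG(2).

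The distances in $\Theta$ are the coefficients of a path inequality of Cornuéjols, Fonlupt and Naddef [2] for the graphical traveling salesman problem. Replacing vertices by blocks resembles the node liftings used for that problem [5]. The additional step is to move part of the coefficients on $L$ from $x$ to $f$ and to charge for flow on $(u,v)$. As a result, no tight digraph has a directed cycle through just one of $u$ and $v$.

### 3.2. The tight digraphs

**Lemma 3.2.** *Inequality (9) is valid for $P^u$. In a tight digraph, every directed cycle contains both or neither of $u$ and $v$.*

*Proof.* Take a point $(x,f)$ with $G=G[x]$ strong. Obtain a multidigraph $\bar G$ by contracting the blocks and deleting all loops and the edges $(u,v)$ and $(v,u)$. Every vertex of $\bar G$ has positive outdegree. Obtain $H$ from $\bar G$ by replacing each edge outside $L$ by a shortest path of $\Theta$, directed in the same way. A vertex with the same outdegree in $\bar G$ and $H$ is not an inner vertex of any replacing path.

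In $H$, each block has equal indegree and outdegree, and every nonempty set of blocks has an entering edge. Put

$$\eta=2-x_{uv}-x_{vu},\qquad N=|E(H)|+\eta,\qquad \rho=x(L),\qquad \varphi=\tfrac12\big(f_{uv}+f(L)\big).$$

Then (9) reads $N+\rho+\varphi\ge10$.

Adding to $H$ the edges of $G$ between $u$ and $v$ gives an Eulerian digraph. It is bipartite, with one side $\{u,B_1,B_2,B_3\}$. Hence $N$ is even.

At least three edges of $H$ meet $\{A_3,B_3\}$: one out of each block, and one entering from $\{u,v\}$. Likewise, at least five further edges meet $\{A_1,B_1,A_2,B_2\}$. So $N\ge8$. If $N>10$, then (9) is strict.

*Case $N=8$.* Here $\eta=0$. The two groups of edges form paths of lengths 3 and 5 between $u$ and $v$, in opposite directions. Thus $H$ is a Hamilton cycle and $\bar G=H$. Up to interchanging the indices 1 and 2, the longer path is

$$u\,A_1B_1A_2B_2\,v\qquad\text{or}\qquad v\,B_1A_2B_2A_1\,u .$$

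For the first path, $\rho=1$. Both units of demand must leave $u\cup A_1\cup B_1$ through $L$ or $(u,v)$, so $\varphi\ge1$. For the second path, $\rho=2$. In both cases (9) holds.

*Case $N=10$.* Now (9) holds, and we may assume equality, so $\rho=\varphi=0$. On each path of $\Theta$, the three edges are used by $H$ with multiplicities of the same parity, and at most one multiplicity is zero. So the path carries at least three edges of $H$. If it carries three, they form a directed path. If it carries four, they form two 2-cycles. In particular, $\eta\le1$.

If $\eta=1$, each path carries three edges. Comparing degrees gives $\bar G=H$. The contraction of $G$ consists of four internally disjoint directed paths between $u$ and $v$.

If $\eta=0$, the paths carry three, three and four edges, and $u$ and $v$ have outdegree one in $\bar G$. Suppose some block has outdegree two in $\bar G$. It is then the common vertex of the two 2-cycles. Both blocks of that path have the same outdegree in $\bar G$ as in $H$, so the 2-cycle between them belongs to $\bar G$. In this event, remove that 2-cycle and its pendant block.

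In either event, what remains of $\bar G$ is a union of disjoint cycles, each containing $u$ or $v$. Since $f_{uv}=0$ and $v$ has positive demand, $u$ reaches $v$ in $\bar G$. So there is just one such cycle.

In all tight cases, every directed cycle in the contraction of $G$ contains both or neither of $u$ and $v$. A directed cycle of $G$ contracts to a union of such cycles, and so has the same property. □

### 3.3. The dimension of the face

**Lemma 3.3.** *Inequality (9) defines a facet of $P^u$.*

*Proof.* We describe tight digraphs by their contractions, which we call *patterns*. Every block will be visited once or twice. To realize a pattern, place $Z_Q$ on each block $Q$ and delete one rim edge or two consecutive rim edges, according to the number of visits. Attach the outgoing edges of the pattern to the tails of the deleted edges, and the incoming edges to their heads. The blocks remain strong, so the flows on patterns used below extend to the realizations.

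Let $(i,j,l)$ be any ordering of $(1,2,3)$. Each of the following walks has length 7 with respect to the distances in $\Theta$:

$$\begin{array}{ll}
W_1=u\,A_lB_lA_lA_iB_i\,v,\qquad & W_4=u\,B_lA_lA_iB_i\,v,\\
W_2=u\,A_iB_iB_lA_lB_l\,v, & W_5=u\,A_iB_iB_lA_l\,v,\\
W_3=u\,A_lA_iB_iB_l\,v, & W_6=u\,A_lB_lA_iB_i\,v .
\end{array}$$

The pattern $W_m^+$ consists of $W_m$, the path $v\,B_jA_j\,u$, and the edges $(u,v)$ and $(v,u)$. The pattern $W_m^-$ is its reverse.

Only $W_6^+$ with $\{i,l\}=\{1,2\}$ meets $L$. We call these two patterns *special*. They have $\alpha x=7$, and they are tight when both units are sent through $L$, or both through $(u,v)$. The other patterns have $\alpha x=8$ and are tight for every flow avoiding $(u,v)$.

We need two further kinds of tight patterns, each with $\alpha x=8$ and a flow avoiding $L$ and $(u,v)$:

- the three paths of $\Theta$, two in one direction and one in the other, completed by $(u,v)$ or $(v,u)$;
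- the cycle $u\,A_3B_3\,v\,B_1A_2B_2A_1\,u$ together with $(u,v)$ and $(v,u)$, which we call $W^*$.

Adding flow on the cycle $u,v,u$ shows that the face is proper. Let $ax+bf=a_0$ be an equation of the face.

*Step 1: reduction to eight vertices.* Flow can be added on cycles inside a block. By Lemma 2.3(b), we can normalize so that $b=0$ inside blocks.

The patterns $W_3^\pm,\dots,W_6^\pm$ visit each block once. Fix one of them, with a tight flow, and vary its realization at one block. Lemma 2.3(c) lets us normalize so that $a=0$ inside that block. Do this for all blocks.

Now consider an edge of the pattern with flow $\phi$. Its end in a block can be moved between any two nodes, while the other edge at that block is attached to a third node. Hence $a_e+\phi b_e$ is the same for all edges $e\in E$ that it represents.

Every ordered pair of distinct parts, other than $(u,v)$, $(v,u)$ and the two pairs in $L$, occurs in one of these patterns that is not special. There $\phi$ can be varied by adding flow around the Hamilton cycle. For the pairs in $L$, the special patterns allow $\phi=0$ and $\phi=2$. So $a$ and $b$ depend only on the parts $P,Q$ containing the ends of an edge. We write $a(P,Q)$ and $b(P,Q)$.

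*Step 2: the flow coefficients.* Normalize so that

$$b(u,A_i)=b(A_i,B_i)=b(v,u)=0\quad\text{for all } i.$$

In a pattern $W_m^\pm$ that is not special, $b$ sums to zero on closed walks avoiding $(u,v)$. Using the edge $(v,u)$, we see that $b$ sums to zero on the walk through blocks from $u$ to $v$. It then also sums to zero on the walk through blocks from $v$ to $u$.

The paths $u\,A_iB_i\,v$ give $b(B_i,v)=0$, and the 2-cycle in $W_1$ gives $b(B_l,A_l)=0$. Next, $W_1,W_2,W_4,W_5$ give in turn

$$b(A_l,A_i)=b(B_i,B_l)=b(u,B_l)=b(A_l,v)=0,$$

and $W_6$ gives $b(B_l,A_i)=0$ outside $L$.

The paths $v\,B_iA_i\,u$ and the reverses of $W_1$ show that $b(A_i,u)=\theta$ and $b(v,B_i)=-\theta$ for some $\theta$ and all $i$. The reverses of $W_4,W_5,W_6$ then give $b(B_l,u)=\theta$, $b(v,A_l)=-\theta$ and $b(A_i,B_l)=0$.

In $W_3^+$ and $W_3^-$, route along the Hamilton cycle without adding a circulation. Then $bf=-\theta$ if $A_3$ comes after $v$, and $bf=0$ otherwise. Among the six orderings, the former happens twice for $W_3^+$ and four times for $W_3^-$. Summed over these orderings, the two families use each ordered pair of parts equally often. Hence $2\theta=4\theta$. So $\theta=0$, and $b$ is supported on $L\cup\{(u,v)\}$.

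*Step 3: the coefficients of $x$ outside $L$.* Subtract a multiple of (9) so that $a(A_1,B_1)+a(B_1,A_1)=0$. By (1), each block has as many entering as leaving edges. Using these equations and then the degree equations of $u$ and $v$, normalize so that

$$a(u,A_i)=a(A_i,B_i)=a(v,B_1)=a(u,v)=a(v,u)=0\quad\text{for all } i.$$

Put $\gamma_i=a(B_i,A_i)$, $\delta_i=a(B_i,v)$, $\mu_i=a(v,B_i)$ and $\nu_i=a(A_i,u)$. Thus $\gamma_1=\mu_1=0$. The patterns formed by the three paths give

$$\mu_i+\gamma_i+\nu_i=\delta_i,\qquad a_0=\delta_1+\delta_2+\delta_3 .$$

So, apart from the special cases, $a$ sums to $\delta_i+\delta_l$ on each $W_m$ and on its reverse. From $W_1$, $W_2$ and $W_3$ we obtain

$$a(A_l,A_i)=\delta_l-\gamma_l,\qquad a(B_i,B_l)=\delta_i-\gamma_l,\qquad \delta_l=2\gamma_l .$$

The reverses of $W_1$ and $W_2$ now give

$$\mu_i+\nu_l=\gamma_l,\qquad \mu_l+\nu_i=2\gamma_i-\gamma_l .$$

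Interchanging $i$ and $l$ in the first equation yields $\gamma_i=\gamma_l$. Therefore all $\gamma_i,\delta_i,\mu_i,\nu_i$ vanish, as do $a_0$, $a(A_l,A_i)$ and $a(B_i,B_l)$.

Each remaining pair outside $L$ is the only undetermined pair in one of $W_4,W_5,W_6$ or their reverses. Hence $a=0$ outside $L$.

*Step 4: the edges of $L$.* Let $a_1,b_1$ and $a_2,b_2$ be the coefficients of the two pairs in $L$. The special patterns, each with its two routings, give

$$a_m+2b_m=0,\qquad a_m+2b(u,v)=0\qquad(m=1,2).$$

The pattern $W^*$ gives $a_1+a_2=0$. So these five coefficients vanish as well. The original equation was therefore a combination of (1), (2) and (9). □

*Proof of Theorem 3.1.* The first statement is Lemma 3.3. If the demand graph is connected, every feasible digraph is strong, so (9) is valid for ICONG(2).

Let $w$ be $1$ on the edges leaving $u$, $-1$ on the edges leaving $v$, and $0$ elsewhere. By Lemma 3.2, $w$ is a potential on every tight digraph. It is not a potential on $E$, since it sums to 1 on a 2-cycle through $u$ that avoids $v$. Lemma 2.5(b) completes the proof. □

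## 4. Concluding remarks

Under the assumptions of Section 1.2, Theorem 2.1 settles inequality (5) completely. For general dicut inequalities, two cases remain open: source sides with at most $p$ nodes, and sets $S$ of exactly $p$ nodes for which the extra hypothesis of Theorem 2.2 fails. We have kept all variables $f_{hih}$, as in the proof in [1], and have not treated the variant in which they are fixed at zero.

For connected demand graphs, Lemma 2.5 shows that whether a facet of $P^k$ lifts does not depend on the demands of the other commodities. We do not know the smallest $n$ for which lifting can fail, or whether it can fail for $p\ge3$.

## References

[1] D. Bienstock and O. Günlük, "Computational experience with a difficult mixed-integer multicommodity flow problem," *Mathematical Programming* 68 (1995) 213–237.

[2] G. Cornuéjols, J. Fonlupt and D. Naddef, "The traveling salesman problem on a graph and some related integer polyhedra," *Mathematical Programming* 33 (1985) 1–27.

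[3] O. Günlük, "Combinatorial optimization problems in lightwave networks," Ph.D. Thesis, Columbia University (1993), as cited in [1].

[4] A. Karagoz, D. Mildebrath and A.J. Schaefer, "Single-scenario facet preservation for stochastic mixed-integer programs," preprint, Optimization Online (2024).

[5] D. Naddef and G. Rinaldi, "The graphical relaxation: A new framework for the symmetric traveling salesman polytope," *Mathematical Programming* 58 (1993) 53–88.

[6] F. Ortega and L.A. Wolsey, "A branch-and-cut algorithm for the single-commodity, uncapacitated, fixed-charge network flow problem," *Networks* 41 (2003) 143–158.

[7] C. Raack, A.M.C.A. Koster, S. Orlowski and R. Wessäly, "On cut-based inequalities for capacitated network design polyhedra," *Networks* 57 (2011) 141–156.

[8] R.L. Rardin and L.A. Wolsey, "Valid inequalities and projecting the multicommodity extended formulation for uncapacitated fixed charge network flow problems," *European Journal of Operational Research* 71 (1993) 95–109.

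[9] T.J. Van Roy and L.A. Wolsey, "Valid inequalities and separation for uncapacitated fixed charge networks," *Operations Research Letters* 4 (1985) 105–112.
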